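\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathcal E}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\BB}[2]{\mathbb B(#1;#2)}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Malitsky-Tam forward-reflected-backward splitting method can converge to strict saddle points}
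\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Wang and Wang proved that, under a Kurdyka-\L ojasiewicz assumption, bounded sequences of the forward-reflected-backward (FRB) method converge to a stationary point of $f+g$ when $\nabla g$ is $L$-Lipschitz and the step-size is below $1/(4L)$. We show that this cannot be strengthened to almost sure avoidance of strict saddle points. On one planar problem, with $f$ the logarithmic barrier and $g$ smooth, FRB converges to a nondegenerate saddle for every step-size in that range and every start $x_{-1}=x_0$ in an open quadrant. The forward-backward method avoids this saddle almost surely. With a smooth strongly convex $f$, the failure occurs on an open set of triples consisting of the step-size and both initial points. For differentiable $f$ with given curvature bounds, not both zero, and in dimension at least two, we find the exact step-sizes that guarantee avoidance from almost every initial pair. For convex $f$ with $\ell$-Lipschitz gradient and $\ell\geq7L$, the condition is $\lambda\leq 1/\big(2\sqrt{L(\ell-L)}\big)$.
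\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C26, 65K05; Secondary 37D10.

\noindent{\bfseries Keywords:} Forward-reflected-backward splitting method, strict saddle point, random initialization, sharp step-size, invariant cone, nonconvex optimization.

\section{Introduction}

Consider the composite minimization problem
\begin{equation}\label{problem}
\min_{x\in\Rn}F(x)=f(x)+g(x),
\end{equation}
in which $f:\Rn\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc), and $\nabla g$ is $L$-Lipschitz with $L>0$. The \emph{forward-reflected-backward} (FRB) method, introduced by Malitsky and Tam~\cite{MT} for monotone inclusions, starts from $x_{-1},x_0\in\Rn$ and computes
\begin{equation}\label{FRB}
x_{k+1}\in\prox_{\lambda f}\big(x_k-2\lambda\nabla g(x_k)+\lambda\nabla g(x_{k-1})\big).
\end{equation}
Wang and Wang~\cite{WW} analyzed~(\ref{FRB}) without convexity. Suppose that $\lambda$ is below $\frac1{4L}$ and below the prox-threshold of $f$, and that a merit function has the generalized concave Kurdyka-\L ojasiewicz (KL) property. They proved that every bounded sequence then has finite length and converges to a stationary point of $F$. The mirror inertial version of Wang, Themelis, Ou and Wang~\cite{WTOW} admits $\lambda<\frac1{3L}$ in the Euclidean noninertial case, again with a stationary limit.

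For related methods one can say more about the limit. Gradient descent on a $C^2$ function avoids strict saddle points from almost every initial point. This holds for every step-size below $1/L$~\cite{Lee,PP}, and for almost every step-size without any Lipschitz assumption~\cite{MB}. There are analogous theorems for the forward-backward method~\cite{LY,DD} and the heavy-ball method~\cite{OW}. The closest result for FRB that we know is due to Daskalakis and Panageas~\cite[Theorem 3.2]{DP}. It gives avoidance from almost every pair $(x_{-1},x_0)$ when $f=0$, $\lambda<1/L$, and $\nabla^2g$ is invertible everywhere.

\emph{Our goal is to decide when the stationary limit in~\cite{WW} can be guaranteed, almost surely, not to be a strict saddle point. We show that no step-size in the range of~\cite{WW} gives this guarantee under the assumptions made there, and we find the exact curvature restriction on $f$ that restores it.}

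The obstruction comes from the reflection. A proximal step can shrink the difference between two sequences until the stored gradient $\lambda\nabla g(x_{k-1})$ cancels it, after which the two sequences coincide. Our results are the following.
\begin{itemize}
\item[-] On one planar problem, with $f$ the logarithmic barrier and $g\in C^\infty$, FRB converges to a nondegenerate strict saddle for \emph{every} $\lambda\in(0,\frac1{4L})$ and every $x_{-1}=x_0$ in an open quadrant lying outside $\dom f$. No variable step-size rule with first step at most $4/L$ brings the objective below the saddle value from the second iterate on (Theorem~\ref{thm:barrier}).
\item[-] For every small $\varepsilon>0$ there is a problem on $\R^3$, with $f$ smooth and strongly convex, on which FRB converges to a strict saddle for all $\lambda\in[\varepsilon,\frac1{4L})$ and all $(x_{-1},x_0)$ in a fixed open set (Theorem~\ref{thm:pairs}). So it does not suffice to draw $\lambda$, $x_{-1}$ and $x_0$ independently at random.
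\item[-] Let $n\geq2$, and let $f$ be differentiable with curvature between $-\sigma$ and $\ell$, where $\sigma,\ell\geq0$ are not both zero. Avoidance from almost every initial pair holds for all such problems if and only if $\lambda L<\frac12$ and an explicit disc lies inside an explicit ellipse (Theorems~\ref{thm:avoid} and~\ref{thm:sharp}). For convex $f$, the whole range $\lambda<\frac1{4L}$ has this property exactly when $\ell\leq\frac{24}5L$ (Corollary~\ref{cor:threshold}).
\end{itemize}
The usual proof of avoidance pulls a stable manifold back through a local diffeomorphism. It is unavailable here, since the FRB map on pairs is singular wherever $\nabla^2g$ is. We use an invariant cone for differences of sequences instead. Cone conditions and Perron's method are classical in hyperbolic dynamics~\cite{KH}, and the description of curvature bounds by discs in $\C$ is familiar from scaled relative graphs~\cite{RHY}.

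Section~\ref{sec:prelim} fixes notation and quotes two known results. Section~\ref{sec:main} contains the main theorems. Section~\ref{sec:sparse} shows that under a sparsity constraint FRB can even converge to the global maximizer. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Notations and preliminaries}\label{sec:prelim}

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\BB{x}{r}$ for an open ball. Matrices carry the operator norm. A \emph{null} set is one of Lebesgue measure zero. As usual, $\prox_{\lambda f}(x)$ is the set of minimizers of $f+\frac1{2\lambda}\norm{\cdot-x}^2$. An \emph{FRB sequence} is any sequence $(x_k)_{k\geq-1}$ satisfying~(\ref{FRB}). The forward-backward (FB) method is $x_{k+1}\in\prox_{\lambda f}(x_k-\lambda\nabla g(x_k))$.

\begin{defn}
A point $\bar x$ is \emph{stationary} if $0\in\partial F(\bar x)$, where $\partial$ is the limiting subdifferential. It is a \emph{strict saddle} if $f$ and $g$ are $C^2$ near $\bar x$, $\nabla F(\bar x)=0$, and $\nabla^2F(\bar x)$ has a negative eigenvalue. A strict saddle is \emph{nondegenerate} if $\nabla^2F(\bar x)$ is invertible.
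\end{defn}

\begin{defn}
For $\sigma\in[0,\infty]$ and $\ell\in[0,\infty)$, let $\mathcal F(\sigma,\ell)$ consist of the differentiable functions $f:\Rn\to\R$ such that
\[
-\frac\sigma2\norm{y-x}^2\leq f(y)-f(x)-\ip{\nabla f(x)}{y-x}\leq\frac\ell2\norm{y-x}^2\qquad\forall x,y\in\Rn.
\]
When $\sigma=\infty$ the left inequality is omitted.
\end{defn}

Thus $\mathcal F(\ell,\ell)$ is the class of functions with $\ell$-Lipschitz gradient, and $\mathcal F(0,\ell)$ consists of its convex members. We need the following special case of the results of Wang and Wang.

\begin{fact}[{\cite[Theorems 3.6 and 3.7]{WW}}]\label{fact:WW}
Let $f$ be proper, lsc and convex, let $F$ be coercive, and let $0<\lambda<\frac1{4L}$. Then every FRB sequence is bounded and all its cluster points are stationary.
\end{fact}

It does not matter here whether $x_0\in\dom f$, because $x_1\in\dom f$ and the sequence may be shifted by one index.

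\begin{fact}[{\cite[Theorem 2]{Lee}}]\label{fact:Lee}
Let $S:\Rn\to\Rn$ be $C^1$ with everywhere invertible Jacobian $DS$. Then the points whose orbit under $S$ converges to a fixed point at which $DS$ has an eigenvalue of modulus greater than one form a null set.
\end{fact}

\section{Forward-reflected-backward splitting method and strict saddle points}\label{sec:main}

Malitsky and Tam~\cite{MT} allow the step-size to vary, as follows.
\begin{center}
\fbox{\parbox{0.95\textwidth}{\textbf{FRB with variable step-sizes}\\
1. Take $x_{-1},x_0\in\Rn$ and positive numbers $(\lambda_k)_{k\geq-1}$.\\
2. For $k\geq0$, choose
\begin{equation}\label{vFRB}
x_{k+1}\in\prox_{\lambda_kf}\Big(x_k-\lambda_k\nabla g(x_k)-\lambda_{k-1}\big(\nabla g(x_k)-\nabla g(x_{k-1})\big)\Big).
\end{equation}}}
\end{center}
We use this form only in Theorem~\ref{thm:barrier}(i). Everywhere else $\lambda_k\equiv\lambda$.

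\subsection{Convergence to a saddle point}

Fix $\gamma\in C^\infty(\R)$ with $\gamma'\leq\frac13$ on $\R$ and
\[
\gamma'(t)=\frac1t\ \text{ for }t\leq-1,\qquad\gamma'(t)=0\ \text{ for }0\leq t\leq1,\qquad\gamma'(t)=\frac13\ \text{ for }t\geq2.
\]
Fix also $h\in C^\infty(\R)$ that vanishes outside $[2,4]$ and equals $1$ near $3$. Define
\begin{equation}\label{def:g}
g(\xi,\eta)=\gamma(\xi)+\gamma(\eta)-(\xi-\eta)^2h(\xi)h(\eta).
\end{equation}
Both $\nabla g$ and $\nabla^2g$ are bounded; let $L=\sup\norm{\nabla^2g}$. The matrix $\nabla^2g(3,3)$ has eigenvalues $0$ and $-4$, so $L\geq4$. Note also that $\nabla g(t,t)=\gamma'(t)(1,1)$ for every $t$.

\begin{theorem}[Failure for every step-size]\label{thm:barrier}
Let $g$ be given by~(\ref{def:g}). Let $f(\xi,\eta)=-\log\xi-\log\eta$ on $(0,\infty)^2$ and $f=\infty$ elsewhere. Then $F$ is coercive and $\bar x=(3,3)$ is a nondegenerate strict saddle. Moreover:

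(i) Let $x_{-1}=x_0\in(-\infty,-1)^2$, and let $(x_k)$ satisfy~(\ref{vFRB}) with any positive step-sizes such that $\lambda_0\leq4/L$. Then $F(x_k)\geq F(\bar x)$ for all $k\geq2$, and no stationary point other than $\bar x$ is a cluster point of $(x_k)$.

(ii) For every $\lambda\in(0,\frac1{4L})$ and every $x_{-1}=x_0\in(-\infty,-1)^2$, the FRB sequence converges to $\bar x$.

(iii) For every $\lambda\in(0,\frac1L)$, the set of initial points from which FB converges to $\bar x$ is null.
\end{theorem}

\begin{proof}
The function $\gamma(t)-\log t$ is bounded below on $(0,\infty)$ and tends to $\infty$ with $t$, so $F$ is coercive. Let $\Delta=\{(t,t):t>0\}$. We have $\nabla F(t,t)=(\gamma'(t)-\frac1t)(1,1)$, and $\gamma'(t)-\frac1t$ has the sign of $t-3$. Hence $\bar x$ minimizes $F$ on $\Delta$ and is the only stationary point in the closure of $\Delta$. The eigenvalues of $\nabla^2F(\bar x)$ are $\frac19$ and $\frac19-4$.

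(i) The map $\prox_{\lambda f}$ acts coordinatewise and sends $v\in\R$ to the unique $y>0$ with $y-\lambda/y=v$. Write $x_0=(\xi,\eta)$, so that $\nabla g(x_0)=(1/\xi,1/\eta)$. The first coordinate of $x_1$ is the positive solution of
\[
y-\frac{\lambda_0}y=\xi-\frac{\lambda_0}\xi.
\]
The two solutions are $\xi<0$ and $-\lambda_0/\xi>0$. The same applies to the second coordinate. Since $\lambda_0\leq1$, we get
\[
x_1=-\lambda_0\nabla g(x_0)\in(0,1)^2,\qquad\nabla g(x_1)=0.
\]
Therefore
\[
x_2=\prox_{\lambda_1f}\big(x_1+\lambda_0\nabla g(x_0)\big)=\prox_{\lambda_1f}(0)\in\Delta.
\]
If $x_k\in\Delta$ and $\nabla g(x_{k-1})$ has equal coordinates, then $\nabla g(x_k)$ has equal coordinates and $x_{k+1}\in\Delta$. By induction $x_k\in\Delta$ for all $k\geq2$, which proves~(i).

(ii) By Fact~\ref{fact:WW} the sequence is bounded and has only stationary cluster points. Now apply~(i).

(iii) The map $S=\prox_{\lambda f}\circ(\Id-\lambda\nabla g)$ is smooth, and
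\[
DS(x)=\big(\Id+\lambda\nabla^2f(Sx)\big)^{-1}\big(\Id-\lambda\nabla^2g(x)\big)
\]
is invertible. At $\bar x$ it has the eigenvalue $(1+4\lambda)/(1+\lambda/9)>1$. Fact~\ref{fact:Lee} gives the claim.
\end{proof}

Theorem~\ref{thm:barrier} uses a barrier, an infeasible start, and the relation $x_{-1}=x_0$. All three can be removed if the step-size is bounded away from zero. We add a coordinate that switches $f$ from one function to another after the first step.

\begin{theorem}[Failure for independent initial points]\label{thm:pairs}
Regard the function $g$ in~(\ref{def:g}) as a function of $(\xi,\eta,s)\in\R^3$, and let $0<\varepsilon<\frac1{4L}$. There are a strongly convex $f\in C^\infty(\R^3)$ with Lipschitz gradient and nonempty open sets $U_{-1},U_0\subseteq\R^3$ with the following properties. The function $F$ is coercive, $\bar x=(3,3,0)$ is a nondegenerate strict saddle, and the FRB sequence converges to $\bar x$ whenever
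\[
(\lambda,x_{-1},x_0)\in\big[\varepsilon,\tfrac1{4L}\big)\times U_{-1}\times U_0.
\]
\end{theorem}

\begin{proof}
Choose $\phi_0,\phi_1\in C^\infty(\R)$ with positive second derivatives such that $\phi_0'(t)=\phi_1'(t)=t$ for large $|t|$ and
\[
\phi_0'(t)=-\frac1t\ \text{ on }\Big[\frac\varepsilon2,4\Big],\qquad\phi_1'(t)=-\frac2t\ \text{ on }[-2,-1].
\]
Then $\phi_0-\phi_1$ and its derivatives are bounded. Let $\theta:\R\to[0,1]$ be smooth, with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$. Set
\[
f(\xi,\eta,s)=\big(1-\theta(s)\big)\big(\phi_0(\xi)+\phi_0(\eta)\big)+\theta(s)\big(\phi_1(\xi)+\phi_1(\eta)\big)+\frac K2s^2.
\]
The Hessian of $f-\frac K2s^2$ is bounded and independent of $K$, and its $(\xi,\eta)$-block is uniformly positive definite. Taking a Schur complement shows that $f$ is strongly convex for large $K$. Fix such a $K$ that also satisfies $2(1+K)<(1+\varepsilon K)^2$. As $g$ is Lipschitz, $F$ is coercive. Furthermore $\nabla F(\bar x)=0$, and $\nabla^2F(\bar x)$ has eigenvalues $\frac19$, $\frac19-4$ and $K$. Put
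\[
U_{-1}=(0,1)^2\times\R,\qquad U_0=(-2,-1)^2\times\big(2(1+K),(1+\varepsilon K)^2\big).
\]

Take $(\lambda,x_{-1},x_0)$ as in the statement. Write $x_0=(\xi,\eta,s_0)$ and $s_k=s_0(1+\lambda K)^{-k}$. Then $s_1>2$, $0<s_2<1$ and $\nabla g(x_{-1})=0$. Since $f$ is convex, $x_{k+1}$ is the unique solution of
\begin{equation}\label{optimality}
x_{k+1}+\lambda\nabla f(x_{k+1})=x_k-2\lambda\nabla g(x_k)+\lambda\nabla g(x_{k-1}).
\end{equation}
For $k=0$ the right side is $(\xi-2\lambda/\xi,\ \eta-2\lambda/\eta,\ s_0)$, so $x_1=(\xi,\eta,s_1)$. For $k=1$ it is $(\xi-\lambda/\xi,\ \eta-\lambda/\eta,\ s_1)$. Because $-\lambda/\xi$ and $-\lambda/\eta$ lie in $(\varepsilon/2,1)$, we obtain
\[
x_2=(-\lambda/\xi,\,-\lambda/\eta,\,s_2),\qquad\nabla g(x_2)=0.
\]
For $k=2$ the right side is therefore $(0,0,s_2)$.

On $\{s<1\}$ the function $f$ is separable and symmetric in $\xi,\eta$. By induction, $x_k=(t_k,t_k,s_k)$ for all $k\geq3$ and suitable $t_k\in\R$. By Fact~\ref{fact:WW} the sequence is bounded, and every cluster point is of the form $(t,t,0)$ with $\phi_0'(t)+\gamma'(t)=0$. This expression has the sign of $t-3$. Hence $x_k\to\bar x$.
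\end{proof}

\begin{remark}\label{rem:KL}
(i) The merit function of~\cite{WW} is $H(x,y)=F(x)+\frac1{4\lambda}\norm{x-y}^2$. If $\bar x$ is a nondegenerate strict saddle, then $\nabla^2H(\bar x,\bar x)$ is invertible, so $H$ has KL exponent $\frac12$ there. The sequences in Theorems~\ref{thm:barrier}(ii) and~\ref{thm:pairs} thus meet the hypotheses of~\cite[Theorems 3.9 and 3.12]{WW}. They have finite length and converge linearly to the saddle.

(ii) (Comparison with gradient descent) Mu\c sat and Boumal~\cite[Remark 6]{MB} give a function on which gradient descent, with one particular step-size, maps an open set onto a strict saddle. They also prove that for each $C^2$ function the step-sizes for which avoidance fails form a null set~\cite[Theorem 7]{MB}. By Theorem~\ref{thm:pairs}, the latter result does not extend to FRB.
\end{remark}

\subsection{Avoidance under an ellipse condition}

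We now let $f\in\mathcal F(\sigma,\ell)$, and $g$ is again any function with $L$-Lipschitz gradient. Every FRB sequence satisfies~(\ref{optimality}). Put
\[
\alpha=\lambda L,\qquad\beta=\lambda\ell,\qquad m=\min\{\lambda\sigma,1\},\qquad\rho_\pm=\frac1{4\alpha}\pm\alpha.
\]
Let $\D\subseteq\C$ be the closed disc having $[-m,\beta]$ as a diameter. Its center is $c_0=\frac{\beta-m}2$ and its radius is $r_0=\frac{\beta+m}2$. For $\alpha\leq\frac12$, let
\[
\E=\{q\in\C:|q-1|+|q+1|\leq2\rho_+\},
\]
the filled ellipse with semi-axes $\rho_+$ and $\rho_-$. Our condition is
\begin{equation}\label{ellipse}
\alpha<\tfrac12\quad\text{and}\quad\D\subseteq\E.
\end{equation}
We assume~(\ref{ellipse}) throughout this subsection. The identities
\[
\rho_+^2-\rho_-^2=1,\qquad2\alpha+\rho_-=\rho_+,\qquad\alpha(\rho_++\rho_-)=\tfrac12
\]
will be used freely. The first lemma turns~(\ref{ellipse}) into a scalar inequality.

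\begin{lemma}\label{lem:scalar}
There are $c\in(-1,1)$, $r>0$ and $\tau\in(0,\frac12+\alpha]$ such that $|c-c_0|+r_0\leq r$ and, with $d=1-c$,
\begin{equation}\label{scalar}
\alpha\big(|2\omega-d|+r\big)<\tau|1-\omega|
\end{equation}
for all $\omega\in\C$ with $|\omega|<\tau$, as well as for $\omega=-\tau$.
\end{lemma}

\begin{proof}
For real $c$ and $\vartheta$,
\[
|\rho_+\cos\vartheta+i\rho_-\sin\vartheta-c|^2=(\cos\vartheta-\rho_+c)^2+\rho_-^2(1-c^2).
\]
Hence the disc with center $c$ and radius $r$, where
\begin{equation}\label{inscribed}
|c|\leq1/\rho_+,\qquad r=\rho_-\sqrt{1-c^2},
\end{equation}
lies in $\E$ and touches its boundary. If $|c_0|\leq1/\rho_+$, take $c=c_0$ in~(\ref{inscribed}); then $r_0\leq r$. Otherwise take $c=\operatorname{sign}(c_0)/\rho_+$. In that case $r=\rho_+-1/\rho_+$, and $|c_0|+r_0\leq\rho_+$ gives $|c-c_0|+r_0\leq r$.

Define $\tau=\sqrt{\alpha\rho_+d}$. Then $\tau^2\leq\alpha(\rho_++1)=(\frac12+\alpha)^2<1$. Let $|\omega|=\tau$. Since $r^2=\rho_-^2d(2-d)$, the Cauchy-Schwarz inequality gives
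\begin{align*}
\alpha^2\big(|2\omega-d|+r\big)^2&\leq\alpha^2(2\alpha+\rho_-)\left(\frac{|2\omega-d|^2}{2\alpha}+\frac{r^2}{\rho_-}\right)\\
&=\frac{\alpha\rho_+}2\big(4\tau^2-4d\re\omega+d^2\big)+\alpha^2\rho_+\rho_-d(2-d)\\
&=\tau^2\Big(2\alpha(\rho_++\rho_-)-2\re\omega+d\big(\tfrac12-\alpha\rho_-\big)\Big)=\tau^2|1-\omega|^2.
\end{align*}
Equality requires $|2\omega-d|/(2\alpha)=r/\rho_-$. This fails at $\omega=-\tau$, because $\rho_+\geq2\alpha$ implies
\[
\frac{2\tau+d}{2\alpha}>\frac\tau\alpha\geq\sqrt{2d}\geq\frac r{\rho_-}.
\]
Finally, let $|\zeta|=r$. The function $\omega\mapsto\alpha(2\omega-d+\zeta)/(1-\omega)$ is holomorphic for $|\omega|<1$. Its modulus is at most $\tau$ on the circle $|\omega|=\tau$ and less than $\tau$ at $-\tau$. By the maximum principle it is less than $\tau$ inside that circle. Maximizing over $\zeta$ yields~(\ref{scalar}).
\end{proof}

Fix $c,d,r,\tau$ as in Lemma~\ref{lem:scalar}. For two FRB sequences $(x_k)$ and $(x_k')$, write
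\begin{align*}
u_k&=x_k-x_k',&e_k&=\lambda\big(\nabla g(x_k)-\nabla g(x_k')\big),\\
w_k&=u_k+e_{k-1},&q_k&=\lambda\big(\nabla f(x_k)-\nabla f(x_k')\big).
\end{align*}
Then $\norm{e_k}\leq\alpha\norm{u_k}$, and~(\ref{optimality}) gives
\begin{equation}\label{difference}
u_{k+1}+q_{k+1}=u_k-2e_k+e_{k-1}=w_k-2e_k\qquad\forall k\geq0.
\end{equation}

\begin{lemma}[Invariant cone]\label{lem:cone}
Let $C=2+(d+r)/\tau$. If $\tau\norm{u_0}\leq\norm{w_0}$, then for all $k\geq0$
\[
\tau\norm{u_k}\leq\norm{w_k}\qquad\text{and}\qquad\tau\norm{u_0}\leq C^k\norm{w_k}.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{disc}
\norm{q_k-cu_k}\leq r\norm{u_k}\qquad\forall k\geq1.
\end{equation}
Since $|c-c_0|+r_0\leq r$, it suffices to prove $\norm{q_k-c_0u_k}\leq r_0\norm{u_k}$. If $m+\beta=0$, then $f$ is affine and $q_k=0$. Otherwise let $\phi=\lambda f+\frac m2\norm{\cdot}^2$. This function lies above its tangent planes at $x_k$ and $x_k'$. For $m=\lambda\sigma$ this follows from the definition of $\mathcal F(\sigma,\ell)$, and for $m=1$ it holds because both points are values of $\prox_{\lambda f}$. Also, $\phi$ satisfies the quadratic upper bound with constant $m+\beta$.

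Let $p=\nabla\phi(x_k)-\nabla\phi(x_k')=q_k+mu_k$. At the point $x_k-p/(m+\beta)$, compare the lower bound based at $x_k'$ with the upper bound based at $x_k$. This gives
\[
\phi(x_k)\geq\phi(x_k')+\ip{\nabla\phi(x_k')}{u_k}+\frac{\norm p^2}{2(m+\beta)}.
\]
Exchanging the two points and adding yields $\norm p^2\leq(m+\beta)\ip p{u_k}$. This is equivalent to $\norm{q_k-c_0u_k}\leq r_0\norm{u_k}$, so~(\ref{disc}) holds.

Since $e_k=w_{k+1}-u_{k+1}$, relations~(\ref{difference}) and~(\ref{disc}) imply
\begin{equation}\label{backward}
\norm{w_k}\leq\norm{2w_{k+1}-du_{k+1}}+r\norm{u_{k+1}}.
\end{equation}
Assume that $\tau\norm{u_k}\leq\norm{w_k}$. Then
\[
\tau\norm{u_{k+1}-w_{k+1}}=\tau\norm{e_k}\leq\alpha\norm{w_k}\leq\alpha\big(\norm{2w_{k+1}-du_{k+1}}+r\norm{u_{k+1}}\big).
\]
Embed the span of $u_{k+1}$ and $w_{k+1}$ linearly and isometrically in $\C$. If $\norm{w_{k+1}}<\tau\norm{u_{k+1}}$, then $\omega=w_{k+1}/u_{k+1}$ violates~(\ref{scalar}). The first assertion follows by induction. Now~(\ref{backward}) gives $\norm{w_k}\leq C\norm{w_{k+1}}$, which proves the second.
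\end{proof}

Next we show that, for two sequences trapped near a saddle, $w_k$ is controlled by $n-1$ of its coordinates.

\begin{lemma}\label{lem:local}
Let the strict saddle $\bar x$ be the limit of some FRB sequence. There are an open ball $U\ni\bar x$, an orthogonal projection $P$ of rank $n-1$, and $C'>0$ with the following property. If $j\geq0$, two FRB sequences lie in $U$ for all $k\geq j$, and $\tau\norm{u_j}\leq\norm{w_j}$, then $\norm{w_j}\leq C'\norm{Pw_j}$.
\end{lemma}

\begin{proof}
Let $A=\lambda\nabla^2g(\bar x)$ and $Q=\lambda\nabla^2f(\bar x)$. Then $\norm A\leq\alpha$ and $Q\succeq-m\Id$. For $m=1$, the latter follows by passing to the limit in the second-order optimality condition of the proximal subproblem. Define
\[
M(s)=(1-s)\Id+Q+s(2-s)A.
\]
We have $M(0)\succeq0$, while $M(1)=\lambda\nabla^2F(\bar x)$ has a negative eigenvalue. Hence $M(s_0)v=0$ for some $s_0\in[0,1)$ and some unit vector $v$.

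Put $t=(2-s_0)\alpha$. Then $0=\ip v{M(s_0)v}\geq1-m-s_0(1+t)$. Substitute $s_0=2-t/\alpha$, and then use $m\leq r-c$ and~(\ref{scalar}) at $\omega=-\tau$. We get
\[
t^2+(1-2\alpha)t\leq\alpha(1+m)\leq\alpha(d+r)<\tau^2+(1-2\alpha)\tau.
\]
Therefore $\alpha<t<\tau$.

For small $\delta>0$ we have $M(-\delta)\succeq\delta\big(1-(2+\delta)\alpha\big)\Id\succ0$, so the polynomial $\det M$ is not identically zero. Choose $s_1\in(s_0,1)$ such that $M$ is invertible on the circle $|s|=s_1$ in $\C$, and let $K$ bound $\norm{M(s)^{-1}}$ there. Choose $\varepsilon>0$ so that $8K\varepsilon\leq1$ and
\[
\theta:=\frac t\tau+\frac{32K\varepsilon}{\sqrt{1-s_0^2/s_1^2}}<1.
\]
Let $U$ be a ball around $\bar x$ on which $\norm{\lambda\nabla^2f-Q}\leq\varepsilon$ and $\norm{\lambda\nabla^2g-A}\leq\varepsilon$.

Take two sequences as in the statement. For $|s|<1$ put $\hat u(s)=\sum_{i\geq0}u_{j+1+i}s^i$, and define $\hat q$ and $\hat e$ in the same way. These series have bounded coefficients. Multiplying~(\ref{difference}) for $k=j+i$ by $s^i$ and summing gives
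\begin{equation}\label{generating}
M(s)\hat u(s)+R(s)=w_j-(2-s)e_j,
\end{equation}
where $R=(\hat q-Q\hat u)+s(2-s)(\hat e-A\hat u)$. Let $\norm{\cdot}_2$ be the $L^2$ norm for normalized arc length on $|s|=s_1$. By the choice of $U$ and Parseval's identity, $\norm R_2\leq4\varepsilon\norm{\hat u}_2$. Moreover $\norm{e_j}\leq\frac\alpha\tau\norm{w_j}\leq\norm{w_j}$. Hence~(\ref{generating}) implies
\[
\norm{\hat u}_2\leq K\big(4\norm{w_j}+4\varepsilon\norm{\hat u}_2\big).
\]
It follows that $\norm{\hat u}_2\leq8K\norm{w_j}$ and $\norm R_2\leq32K\varepsilon\norm{w_j}$. The Cauchy-Schwarz inequality, applied to the power series of $R$, gives $\norm{R(s_0)}\leq\norm R_2/\sqrt{1-s_0^2/s_1^2}$.

Now evaluate~(\ref{generating}) at $s_0$ and take the inner product with $v$. Since $M(s_0)$ is symmetric,
\[
|\ip v{w_j}|\leq(2-s_0)\norm{e_j}+\norm{R(s_0)}\leq\theta\norm{w_j}.
\]
So we may take for $P$ the projection onto $v^\perp$, with $C'=(1-\theta^2)^{-1/2}$.
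\end{proof}

The passage from Lemma~\ref{lem:local} to a global statement uses the covering argument of~\cite{PP}.

\begin{theorem}[Saddle avoidance of FRB]\label{thm:avoid}
Let $f\in\mathcal F(\sigma,\ell)$, let $\nabla g$ be $L$-Lipschitz, and assume~(\ref{ellipse}). Let $W$ be the set of pairs $(x_{-1},x_0)$ from which some FRB sequence converges to a strict saddle.

(i) The set $W$ is null in $\R^{2n}$. For every $x_{-1}$, the set $\{x_0:(x_{-1},x_0)\in W\}$ is null in $\Rn$.

(ii) If also $\lambda\leq\frac1{4L}$, then $\{x_0:(x_0,x_0)\in W\}$ is null in $\Rn$.
\end{theorem}

\begin{proof}
By the Lindel\"of property, countably many of the balls in Lemma~\ref{lem:local} cover all strict saddles that are limits of FRB sequences. It therefore suffices to fix one such ball $U$ and an index $j\geq0$, and to consider the FRB sequences that lie in $U$ for all $k\geq j$. Assign to each of them the vector
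\[
\pi=P\big(x_j+\lambda\nabla g(x_{j-1})\big),
\]
which belongs to a fixed space of dimension $n-1$. For two such sequences, $\pi-\pi'=Pw_j$. If $\tau\norm{u_0}\leq\norm{w_0}$, then Lemmas~\ref{lem:cone} and~\ref{lem:local} give
\begin{equation}\label{Lipschitz}
\norm{x_0-x_0'}\leq\tau^{-1}C^jC'\norm{\pi-\pi'}.
\end{equation}

(i) If instead $\norm{w_0}<\tau\norm{u_0}$, then
\[
(1-\tau)\norm{x_0-x_0'}\leq\norm{e_{-1}}\leq\alpha\norm{x_{-1}-x_{-1}'}.
\]
Together with~(\ref{Lipschitz}), this shows that $x_0$ is a Lipschitz function of $(x_{-1},\pi)$. The initial pairs thus form a Lipschitz image of a subset of $\R^{2n-1}$. For fixed $x_{-1}$, the points $x_0$ form a Lipschitz image of a subset of $\R^{n-1}$. Both sets are null.

(ii) If $x_{-1}=x_0$ and $x_{-1}'=x_0'$, then $\norm{w_0}\geq(1-\alpha)\norm{u_0}$. For $\alpha\leq\frac14$ we have $1-\alpha\geq\frac12+\alpha\geq\tau$. So~(\ref{Lipschitz}) always applies, and $x_0$ is a Lipschitz function of $\pi$.
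\end{proof}

\subsection{Sharpness of the ellipse condition}

We now assume that
\begin{equation}\label{violated}
\alpha>\tfrac12,\qquad\text{or}\qquad\alpha\leq\tfrac12\ \text{ and }\ \D\not\subseteq\E.
\end{equation}
This is the negation of~(\ref{ellipse}), apart from the single case $\alpha=\frac12$, $\sigma=\ell=0$. We look for Hessians that make the linearized iteration vanish after finitely many steps, starting with a scalar complex model.

\begin{lemma}\label{lem:complex}
Assume~(\ref{violated}). There are $a,q\in\C$ and $N\geq1$ such that $|a|<\alpha$, $q$ is an interior point of $\D$ (or $q=0$ if $\D=\{0\}$), and the solution of
\begin{equation}\label{recurrence}
(1+q)u_{k+1}=(1-2a)u_k+au_{k-1},\qquad u_{-1}=0,\quad u_0=1,
\end{equation}
satisfies $u_N+au_{N-1}=0$.
\end{lemma}

\begin{proof}
Pick $q\neq\pm1$ of the required kind, with $q\notin\E$ if $\alpha\leq\frac12$. The characteristic polynomial of~(\ref{recurrence}) and its discriminant are
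\[
p_a(z)=(1+q)z^2-(1-2a)z-a,\qquad\delta(a)=4a^2+4qa+1.
\]
The two zeros of $\delta$ are simple and have product $\frac14$. Let $a_*$ be one with $0<|a_*|\leq\frac12$. From $q\mp1=-(2a_*\pm1)^2/(4a_*)$ we get
\[
|q-1|+|q+1|=2|a_*|+\frac1{2|a_*|}.
\]
Since $t\mapsto2t+\frac1{2t}$ is decreasing on $(0,\frac12]$, we have $|a_*|<\alpha$ in both cases of~(\ref{violated}).

As the zero $a_*$ is simple, there is a holomorphic function $a(t)$ near $t=0$ with $a(0)=a_*$ and $\delta(a(t))=t^2$. The roots of $p_{a(t)}$ are
\[
z_\pm(t)=\frac{1-2a(t)\pm t}{2(1+q)}.
\]
Their common value at $t=0$ is neither $0$ nor $-a_*$, because $p_a(0)=-a$ and $p_a(-a)=(q-1)a^2$. So near $t=0$ we may write
\[
\frac{z_+}{z_-}=e^{\phi(t)},\qquad\frac{z_++a}{z_-+a}=e^{\psi(t)},
\]
where $\phi$ and $\psi$ are holomorphic, $\phi(0)=\psi(0)=0$, and $\phi\not\equiv0$. By Hurwitz's theorem, for large $N$ the function $\phi+(\psi-2\pi i)/N$ has a zero $t_N$, with $t_N\to0$. Its value at $0$ is nonzero, so $t_N\neq0$.

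Take $a=a(t_N)$, with $N$ so large that $|a|<\alpha$. Then $u_k=(z_+^{k+1}-z_-^{k+1})/(z_+-z_-)$, and hence
\[
u_N+au_{N-1}=\frac{z_-^N(z_-+a)}{z_+-z_-}\big(e^{N\phi(t_N)+\psi(t_N)}-1\big)=0.\qedhere
\]
\end{proof}

Call a pair $(A,Q)$ of symmetric $n\times n$ matrices \emph{admissible} if $\norm A<\alpha$ and the eigenvalues of $Q$ lie in $(-m,\beta)$. When $m=\beta=0$, we require $Q=0$ instead. Such a pair defines a linear map on $\R^{2n}$ by
\[
T_{A,Q}(u,e)=\big((\Id+Q)^{-1}(u-2Au+e),\ Au\big).
\]

\begin{lemma}\label{lem:product}
If $n\geq2$ and~(\ref{violated}) holds, then some finite product of maps $T_{A,Q}$ with admissible $(A,Q)$ is zero.
\end{lemma}

\begin{proof}
It is enough to annihilate any one given vector. Indeed, doing so for a nonzero vector in the range of a product lowers its rank, and this can be repeated.

The map $T_{0,c_0\Id}$ sends the given vector to one of the form $(u,0)$. If $u=0$ we are done. Otherwise rescale so that $\norm u=1$, and identify a plane containing $u$ isometrically with $\C$, with $u=1$. For $b\in\C$ and $y\in\C\setminus\{0\}$, the map $z\mapsto b(y/\bar y)\bar z$ is $|b|$ times a reflection and sends $y$ to $by$. Extend it by zero on the orthogonal complement of the plane. This gives a symmetric matrix $S(b,y)$ of norm $|b|$. Put $S(b,0)=0$.

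With $a,q,N$ and $(u_k)$ from Lemma~\ref{lem:complex}, the pairs
\[
A=S(a,u_k),\qquad Q=c_0\Id+S(q-c_0,u_{k+1})
\]
are admissible. By~(\ref{recurrence}), $T_{A,Q}(u_k,au_{k-1})=(u_{k+1},au_k)$. After $N$ steps we reach $(u_N,au_{N-1})$, which $T_{0,c_0\Id}$ sends to zero.
\end{proof}

It remains to place these matrices along an actual sequence. Prescribing derivatives along a finite piece of orbit is the idea of Franks' lemma~\cite{Franks}; here we must also keep the curvature bounds.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\geq2$ and assume~(\ref{violated}). There are semialgebraic $C^2$ functions $f\in\mathcal F(\sigma,\ell)$ and $g$, with $\nabla g$ being $L$-Lipschitz, and an open ball $U$ with the following properties. The function $F$ is coercive, $\prox_{\lambda f}$ is single-valued, and $0$ is a nondegenerate strict saddle. The FRB sequence converges to $0$ for all $x_{-1},x_0\in U$.
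\end{theorem}

\begin{proof}
\emph{Step 1: one sequence converging to a saddle.} Let $0<\varepsilon\leq\min\{\frac L2,\frac1{4\lambda}\}$. Choose $\kappa$ with $|\kappa|<\varepsilon$ and $\lambda\kappa\in(-m,\beta)$, or $\kappa=0$ if $m=\beta=0$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=\max\{-1,\min\{1,|t|-2\}\}$. For $x=(\xi_1,\ldots,\xi_n)$ put
\[
F_0(x)=\frac\varepsilon2\sum_{i<n}\xi_i^2+\varepsilon\phi(\xi_n),\qquad f_0(x)=\frac\kappa2\norm x^2,\qquad g_0=F_0-f_0.
\]
Then $F_0$ is coercive, $0$ is a nondegenerate strict saddle, and $\norm{\nabla^2g_0}\leq\varepsilon+|\kappa|<L$. On the slab $|\xi_n|\leq1$, both $f_0$ and $g_0$ are quadratic.

The FRB sequence for $(f_0,g_0)$ with $p_{-1}=p_0=(1,0,\ldots,0)$ is $p_k=s_kp_0$, where
\[
s_{k+1}=\frac{1-2b}{1+\lambda\kappa}s_k+\frac b{1+\lambda\kappa}s_{k-1},\qquad b=\lambda(\varepsilon-\kappa)\in\big(0,\tfrac12\big).
\]
The two coefficients are positive and their sum is less than one, so $0<s_k\to0$. The increments $s_k-s_{k-1}$ obey the same recurrence, and $s_1<s_0=s_{-1}$. Hence $s_0>s_1>s_2>\cdots$.

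\emph{Step 2: changing the Hessians.} By Lemma~\ref{lem:product}, there are admissible pairs with
\begin{equation}\label{zero}
T_{A_{N-1},Q_N}\cdots T_{A_0,Q_1}=0.
\end{equation}
Let $\chi_0:\Rn\to[0,1]$ be semialgebraic and $C^2$, equal to $1$ for $\norm y\leq\frac12$ and to $0$ for $\norm y\geq1$. For $\delta>0$ set $\chi(y)=\frac1J\sum_{j=1}^J\chi_0(2^jy/\delta)$. This function equals $1$ near $0$ and is supported in $\BB0\delta$. At each point at most one summand has nonzero derivatives. So for large $J$,
\[
\norm y\norm{\nabla\chi(y)}+\norm y^2\norm{\nabla^2\chi(y)}\leq\delta\qquad\forall y\in\Rn.
\]
For a symmetric matrix $B$, the function $\chi_B(y)=\frac12\chi(y)\ip{By}y$ therefore satisfies $\norm{\nabla^2\chi_B-\chi B}\leq2\delta\norm B$. Define
\begin{align*}
g&=g_0+\sum_{k=0}^{N-1}\chi_{B_k}(\cdot-p_k),&B_k&=\lambda^{-1}A_k-\nabla^2g_0(p_k),\\
f&=f_0+\sum_{k=1}^{N}\chi_{B_k'}(\cdot-p_k),&B_k'&=\lambda^{-1}Q_k-\kappa\Id.
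\end{align*}
Take $\delta$ so small that the closures of the balls $\BB{p_k}\delta$, $0\leq k\leq N$, are disjoint, lie in the slab, and contain neither $0$ nor any other $p_i$ with $i\geq0$.

Where $g_0$ is modified, $\lambda\nabla^2g$ is within $O(\delta)$ of a convex combination of $\lambda\nabla^2g_0(p_k)$ and $A_k$. The same holds for $f$ with $Q_k$. Thus, for small $\delta$, we have $\norm{\nabla^2g}\leq L$, and the eigenvalues of $\lambda\nabla^2f$ stay in a compact subset of $(-m,\beta)$. If $m=\beta=0$, then simply $f=0$. Hence $f\in\mathcal F(\sigma,\ell)$. Since $m\leq1$, the function $\lambda f+\frac12\norm{\cdot}^2$ is strongly convex, so $\prox_{\lambda f}$ is single-valued and continuous. Also $F=F_0$ near $0$ and outside a bounded set. The gradients at the points $p_k$ are unchanged, so $(p_k)$ is an FRB sequence for $(f,g)$.

\emph{Step 3: nearby sequences merge with $(p_k)$.} Near $p_k$ we have $\lambda\nabla^2g\equiv A_k$ for $0\leq k<N$, and $\lambda\nabla^2f\equiv Q_k$ for $1\leq k\leq N$. Let $x_{-1},x_0$ lie in a sufficiently small ball $U$ around $p_0$. By continuity, $x_k$ is close to $p_k$ for $k\leq N$. Put $u_k=x_k-p_k$ and $e_k=\lambda(\nabla g(x_k)-\nabla g(p_k))$. Then~(\ref{optimality}) gives exactly
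\[
(u_{k+1},e_k)=T_{A_k,Q_{k+1}}(u_k,e_{k-1}),\qquad0\leq k<N.
\]
By~(\ref{zero}), $x_N=p_N$ and $\nabla g(x_{N-1})=\nabla g(p_{N-1})$. Consequently $x_k=p_k$ for all $k\geq N$, and $x_k\to0$.
\end{proof}

Fix $n\geq2$ and $L$. Call a step-size \emph{safe} for $\mathcal F(\sigma,\ell)$ if the set $W$ of Theorem~\ref{thm:avoid} is null for every $f\in\mathcal F(\sigma,\ell)$ and every $g$ with $L$-Lipschitz gradient.

\begin{corollary}\label{cor:threshold}
Let $n\geq2$ and $\sigma+\ell>0$. Then $\lambda$ is safe for $\mathcal F(\sigma,\ell)$ if and only if~(\ref{ellipse}) holds. In particular, for $\ell>0$:

(i) A step-size $\lambda\leq1/\ell$ is safe for $\mathcal F(\ell,\ell)$ if and only if $\lambda\leq1/\big(2\sqrt{L(L+\ell)}\big)$.

(ii) A step-size $\lambda$ is safe for $\mathcal F(0,\ell)$ if and only if $\alpha=\lambda L<\frac12$ and
\[
\lambda\ell\leq\beta^*(\alpha):=\begin{cases}\alpha+\dfrac1{4\alpha},&\text{if }\alpha\leq\frac{\sqrt2-1}2,\\[2ex]\dfrac{2(1-4\alpha^2)}{1+4\alpha^2},&\text{otherwise.}\end{cases}
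\]
For $\ell\geq(4+2\sqrt2)L$ this means $\lambda\leq1/\big(2\sqrt{L(\ell-L)}\big)$. All $\lambda\in(0,\frac1{4L})$ are safe for $\mathcal F(0,\ell)$ if and only if $\ell\leq\frac{24}5L$.
\end{corollary}

\begin{proof}
For $\alpha=\frac12$ the set $\E$ is a segment and cannot contain $\D$. So the first claim follows from Theorems~\ref{thm:avoid} and~\ref{thm:sharp}.

(i) Here $\D$ has center $0$ and radius $\beta>0$. Thus~(\ref{ellipse}) says $\beta\leq\rho_-$, that is, $4\alpha(\alpha+\beta)\leq1$.

(ii) Let $\alpha<\frac12$. The discs with diameter $[0,\beta]$ increase with $\beta$. Suppose first that $\rho_-\geq1$, which means $\alpha\leq\frac{\sqrt2-1}2$. The disc~(\ref{inscribed}) with $c=1/\rho_+$ then contains $[0,\rho_+]$, and $\rho_+$ is a vertex of $\E$. So $\D\subseteq\E$ exactly when $\beta\leq\rho_+$.

If $\rho_-<1$, the disc~(\ref{inscribed}) with $c=\rho_-/\rho_+$ has diameter $[0,2\rho_-/\rho_+]$. It touches the boundary of $\E$ at a nonzero point, which is interior to every larger disc of the family. So $\D\subseteq\E$ exactly when $\beta\leq2\rho_-/\rho_+$.

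This proves the formula for $\beta^*$, which is continuous and decreasing. The remaining claims follow by solving $\lambda\ell=\beta^*(\lambda L)$ and from $\beta^*(\frac14)=\frac65$.
\end{proof}

\begin{remark}
(i) For a fixed $f$ with Lipschitz gradient,~(\ref{ellipse}) holds for all small $\lambda$. Hence $\varepsilon$ cannot be replaced by $0$ in Theorem~\ref{thm:pairs}, and the unbounded curvature of $f$ in Theorem~\ref{thm:barrier} is needed.

(ii) (Comparison with FB) If $f,g\in C^2$ and $f$ is convex, the argument for Theorem~\ref{thm:barrier}(iii) shows that FB avoids strict saddles almost surely for every $\lambda<1/L$, whatever $\ell$ is. The largest safe step-size of FRB behaves like $1/(2\sqrt{L\ell})$ as $\ell/L\to\infty$.

(iii) (Comparison with~\cite{DP}) For minimization with $f=0$, Theorem~\ref{thm:avoid} needs no invertibility of $\nabla^2g$ when $\lambda<\frac1{2L}$. By Theorem~\ref{thm:sharp}, that assumption cannot simply be dropped when $\lambda>\frac1{2L}$ and $n\geq2$.
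\end{remark}

\section{An example with a sparsity constraint}\label{sec:sparse}

The preceding counterexamples rest on exact cancellation, and we do not claim that they survive perturbation of $f$ and $g$. The next one uses a constraint set of the type in the experiments of~\cite{WW}, with an indefinite quadratic objective. It persists when the quadratic form is perturbed.

\begin{example}
Let $f$ be the indicator function of $D=\{x\in\R^2:\norm x_0\leq1,\ \norm x_\infty\leq1\}$, where $\norm x_0$ counts nonzero entries. Let
\[
g(\xi,\eta)=-\frac{0.0399}2(\xi^2+\eta^2)-0.2\,\xi\eta.
\]
Then $L=0.2399$, so $1<\frac1{4L}$, and $0$ is the unique global \emph{maximizer} of $g$ on $D$.

(i) For all $(\lambda,x_{-1},x_0)$ in a neighborhood of $\big(1,(0,1),(0.21,0)\big)$, the FRB sequence converges to $0$. The same holds for all quadratic forms sufficiently close to $g$.

(ii) For $0<\lambda<1/L$, no FB sequence with $x_0\neq0$ converges to $0$.
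\end{example}

\begin{proof}
(i) Call $(x_{k-1},x_k)$ \emph{alternating} if the two points lie in $D$, on different positive half-axes, and $t=\norm{x_k}/\norm{x_{k-1}}\in[0.2,0.22]$. Let $\lambda=1$. By symmetry, suppose that $x_{k-1}=(0,r)$ and $x_k=(tr,0)$. Then $x_{k+1}$ is a projection onto $D$ of
\[
r\,(1.0798\,t-0.2,\ \ 0.4\,t-0.0399).
\]
For $t\in[0.2,0.22]$ we have
\[
0<1.0798\,t-0.2<0.04<0.4\,t-0.0399<0.05.
\]
So the projection keeps the second coordinate, and the new ratio is $0.4-0.0399/t\in[0.2005,0.2187]$. Thus $(x_k,x_{k+1})$ is alternating.

These inequalities have a margin that is uniform in $t$ and independent of $r$. The implication therefore persists for nearby step-sizes and quadratic forms. The projection is continuous near the points considered. Hence, for data near those given, $(x_1,x_2)$ is alternating, and $\norm{x_{k+1}}\leq0.22\norm{x_k}$ for all $k\geq1$.

(ii) The linear map $\Id-\lambda\nabla g$ is invertible, and no nonzero vector has $0$ as a projection onto $D$. So $x_1\neq0$ and $g(x_1)<0$. Since FB does not increase $F$, we have $g(x_k)\leq g(x_1)<g(0)$ for all $k\geq1$.
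\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Under the hypotheses of~\cite{WW}, the limit of FRB can be a nondegenerate strict saddle for an open set of starts and for all admissible step-sizes at once, even when $f$ is convex. For differentiable $f$ with curvature bounds that are not both zero, and $n\geq2$, condition~(\ref{ellipse}) describes exactly when almost every initial pair avoids strict saddles on every problem of the class.

We have not treated the case $\lambda=\frac1{2L}$ with affine $f$. For the initialization $x_{-1}=x_0$, we have proved that~(\ref{ellipse}) is sufficient only when $\lambda\leq\frac1{4L}$, which includes the range of~\cite{WW}. It would also be of interest to know whether the behavior in Theorem~\ref{thm:pairs} can occur with real analytic $f$ and $g$.

\end{document}
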